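# Which Berk-Nash Equilibria Can Be Learned?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Esponda and Pouzo (2016) prove that when the behavior of myopic Bayesian players with misspecified models converges, the limit is a Berk-Nash equilibrium. We replace this necessary condition by necessary and sufficient ones, for any number of players and any discount factors, and without identification or genericity assumptions. Every limit is *resolved*: it is supported by best-fitting beliefs that equilibrium observations leave unchanged. Under regularity conditions, we then determine the profiles that exactly optimizing players can reach from some full-support priors. If no set of best fits has an interior point, they are precisely the resolved equilibria. If the models are finite, they are precisely the equilibria that are optimal against every best fit. One condition covers both cases, and for arbitrary models it characterizes the profiles that can be reached quickly. In convex or correctly specified models, every equilibrium is reached with positive probability from all priors with an atom at its best fit.

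## 1 Introduction

A solution concept that is justified by learning should contain the outcomes that learning can produce, and no others. For Berk-Nash equilibrium, the first half of this requirement is the main theorem of Esponda and Pouzo (2016, Theorem 2; henceforth EP). Players repeatedly play a game with privately perturbed payoffs, update by Bayes' rule within possibly wrong models, and best respond myopically. If their strategies converge to a given profile with positive probability, each limiting strategy is optimal under some belief over the parameters that best fit the resulting data.

The second half fails. EP's partial converse assumes weak identification and lets players make vanishing mistakes, so it does not say which equilibria optimizing players can reach. This paper addresses that question in four steps.

First, under EP's assumptions on the game, we obtain a stronger conclusion from weaker hypotheses (Theorem 1). The supporting beliefs can be taken to be *inert*, meaning that no observation that occurs in equilibrium moves them. We call such equilibria *resolved*. Players may be patient and may make vanishing mistakes, and behavior need only converge on average along a subsequence of horizons. In particular, an equilibrium that needs a player to average over statistically distinguishable best fits is never a limit.

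Second, this condition is exact whenever the sets of best fits have empty interior and differences of perturbations have bounded densities (Theorem 2). Every resolved equilibrium is then reached by exactly optimizing players, with probability as close to one as desired, from suitable full-support priors. The empty-interior condition holds in analytic models on convex bodies, unless all parameters fit equally well.

Third, we treat sets of best fits with interior points, under an additional support assumption (Theorem 3). A resolved equilibrium is *firm* if each strategy is also optimal against every interior best fit. In every game, firmness is equivalent to being reachable with cumulative deviation $o(\sqrt{t\ln\ln t})$. With finite models, we show that convergence automatically has this speed, so the limits are exactly the firm equilibria. An example shows that slower convergence can reach further equilibria when finite and continuous models interact. We do not characterize those slow limits.

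Fourth, in convex or correctly specified models the priors need no special design. An atom of any size at the best fit suffices, and the probability of convergence is at least a fixed power of the product of the atoms' masses (Theorem 4).

The closest work is Fudenberg, Lanzani and Strack (2021; henceforth FLS). For a single agent whose prior has subexponential decay, they show that a pure limit action must be a *uniform* Berk-Nash equilibrium, and that uniformly strict equilibria are stable. Jin (2026) refines their results for analytic models with smooth priors. We borrow from Berk (1966) and FLS the idea that sampling noise revives tied models. Their arguments exploit the fact that data are i.i.d. once the action stops changing, and their sufficient conditions use strict best replies. Neither feature is available for mixed profiles, where each movement in one player's belief can change the data of all players. Our results show that uniformity survives in games with finite models, where it also becomes sufficient, and that it can fail in other games even under uniform priors.

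Esponda, Pouzo and Yamamoto (2021) describe a single agent's action frequencies by a differential inclusion, and Esponda and Pouzo (2025) bound limit actions in games by a notion of rationalizability. Frick, Iijima and Ishii (2023) give conditions for the stability of beliefs, and we share their use of fractional powers of likelihood ratios. Nyarko (1991) and Dai, Chen and Qian (2026) study oscillations of the kind in Example 1. Starting players near an equilibrium is an idea of Fudenberg and Kreps (1993). Kaji, Kandori and Yamamoto (2026) also use concentrated priors, in a Gaussian regression problem. Inertness resembles the exhaustive-learning condition of Esponda and Pouzo (2021), which is a hypothesis there, whereas inertness is a conclusion here.

Section 2 sets up the model, and Section 3 compares the solution concepts. Section 4 contains the theorems and Section 5 discusses their scope.

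## 2 The framework

### 2.1 The environment

**Objective game.** The sets of players $I$, states $\Omega$, signals $S^i$, actions $X^i$ and consequences $Y^i$ are finite. A pair $(\omega,s)$ is drawn from a distribution $p$ whose marginals have full support. Player $i$ sees $s^i$, chooses $x^i$, observes $y^i=f^i(x,\omega)$ and earns $\pi^i(x^i,y^i)$.

Her *observation* is $z=(s^i,x^i,y^i)$. It is *feasible* if $y^i=f^i(x^i,x^{-i},\omega)$ for some $x^{-i}$ and some $\omega$ with $p(\omega\mid s^i)>0$. Let $Z^i$ be the set of feasible observations.

A profile $\sigma$ of strategies $\sigma^i:S^i\to\Delta(X^i)$ induces true conditional distributions $Q^i_\sigma(y\mid s,x)$ and a distribution $P^i_\sigma$ on $Z^i$. Observations in the support $Z^i(\sigma)$ of $P_\sigma^i$ are *on path*. If $\sigma$ is totally mixed, then $Z^i(\sigma)=Z^i$. We write $\|\cdot\|$ for the $\ell^1$ norm of vectors and the total variation norm of measures, so that $\|P^i_\sigma-P^i_{\sigma'}\|\le\|\sigma-\sigma'\|$.

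**Subjective model.** Player $i$ entertains conditional distributions $Q^i_\theta(y\mid s,x)$, abbreviated $Q^i_\theta(z)$, for $\theta\in\Theta^i$. We maintain EP's assumption throughout.

**Assumption 1.** Each $\Theta^i$ is a compact subset of a Euclidean space, $Q^i_\theta$ is continuous in $\theta$, and the parameters with $Q^i_\theta>0$ on $Z^i$ are dense in $\Theta^i$.

For $\rho\in\Delta(Z^i)$, let $H^i(\rho,\theta)=\sum_z\rho(z)\ln Q^i_\theta(z)$, with $0\ln0=0$. This is a continuous function of $\theta$ with values in $[-\infty,0]$. The *best fits* are
$$\Theta^i(\sigma)=\arg\max_{\theta\in\Theta^i}H^i(P^i_\sigma,\theta),$$
the minimizers of EP's weighted Kullback-Leibler divergence. They form a nonempty compact set, on which $\ln Q^i_\theta(z)$ is bounded for on-path $z$. Interiors are taken relative to $\Theta^i$, so an isolated best fit is interior.

A *word* is a finite, possibly empty, sequence of observations. The Bayesian update of $\mu$ after the word $w$ is $B(\mu,w)$. Beliefs carry the weak topology.

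**Perturbations and optimality.** Before acting, player $i$ privately sees $\xi^i\in\mathbb R^{X^i}$, and $\xi^i(x^i)$ is added to her payoff. Given $(\omega,s)$, the perturbations are independent, absolutely continuous and integrable. The law of $\xi^i$ may depend on $s^i$ only; in EP it is fixed.

Player $i$ regards her environment as stationary, knows the law of $(s^i,\xi^i)$, and discounts by $\beta^i\in[0,1)$. We drop the superscript when the player is clear. A *plan* $a$ chooses each period's action as a measurable function of her private history. Let $U_\theta(a)$ be its expected discounted payoff if consequences follow $Q_\theta$. For a finite measure $\mu$, put $V(\mu)=\sup_a\int U_\theta(a)\,d\mu$.

Let $u_\theta(s,x)=\sum_yQ_\theta(y\mid s,x)\pi(x,y)$, and let $\mu_{s,x,y}$ have density $Q_\theta(y\mid s,x)$ with respect to $\mu$. The value of action $x$ is
$$W(\mu,s,x)=\int u_\theta(s,x)\,d\mu+\beta\sum_yV(\mu_{s,x,y}).$$
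The optimal strategy at belief $\mu$ is
$$\Lambda(\mu)(x\mid s)=\Pr\big(x\text{ maximizes }W(\mu,s,\cdot)+\xi\mid s\big).$$
Ties have probability zero. At a point mass $\delta_\theta$, this strategy does not depend on $\beta$.

The next two assumptions are used only where stated.

**Assumption 2.** For all $i$, $s^i$ and $x\ne x'$, the difference $\xi^i(x)-\xi^i(x')$ has a bounded density.

**Assumption 3.** For all $i$: (i) given each signal, $\xi^i$ has support $\mathbb R^{X^i}$; (ii) $Q^i_\theta(z)=0$ for all $\theta$ and all $z\notin Z^i$.

Logit and probit choice satisfy Assumptions 2 and 3(i). Assumption 3(ii) is vacuous if every consequence can follow every signal and action.

### 2.2 Definition of equilibrium

A profile $\sigma$ is a *Berk-Nash equilibrium* of the perturbed game if, for each $i$, $\sigma^i=\Lambda^i(\mu^i)$ for some $\mu^i\in\Delta(\Theta^i(\sigma))$, where $\Lambda^i$ is computed with $\beta^i=0$.

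**Definition 1.** A belief $\mu\in\Delta(\Theta^i(\sigma))$ is **inert** if $B(\mu,z)=\mu$ for every on-path $z$. Equivalently, $Q^i_\theta(z)$ is constant on the support of $\mu$ for each such $z$. A profile $\sigma$ is a **resolved equilibrium** if, for each $i$, $\sigma^i=\Lambda^i(\mu^i)$ for some inert $\mu^i$.

The best fits against which $\sigma^i$ is optimal form the set
$$G^i(\sigma)=\{\theta\in\Theta^i(\sigma):\Lambda^i(\delta_\theta)=\sigma^i\}.$$

**Definition 2.** A profile $\sigma$ is a **firm equilibrium** if, for each $i$, $G^i(\sigma)$ is nonempty and contains $\operatorname{int}\Theta^i(\sigma)$.

The proofs rest on one further notion. A belief $\mu\in\Delta(\Theta^i(\sigma))$ **sustains** $\sigma^i$ if $\Lambda^i(B(\mu,w))=\sigma^i$ for every word $w$ of on-path observations. An inert belief with $\Lambda^i(\mu)=\sigma^i$ sustains $\sigma^i$.

### 2.3 Examples

In all examples there are no signals, $x,y\in\{-1,1\}$, the payoff is $xy/2$, and $Q_\theta(y\mid x)=(1+\theta y)/2$. The perturbation $\xi(-1)$ is standard normal. The difference $\xi(1)-\xi(-1)$ is independent of it and integrable, with a symmetric, bounded, positive density equal to $9/20$ on $[-1,1]$. Assumptions 1–3 will hold in each case.

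We identify a strategy with its mean action $m$. A myopic player sets $m=\frac9{10}\int\theta\,d\mu$. Let
$$\Theta_F=\{-\tfrac13,\tfrac13\},\qquad\Theta_C=[-1,-\tfrac13]\cup[\tfrac13,1].$$

**Example 1. Self-defeating forecasts.** A single agent has model $\Theta_F$ or $\Theta_C$. In truth $y=-x\omega$, where $\omega\in\{-1,1\}$ has mean $1/2$. If $m\ne0$, the best fit has the sign opposite to $m$. The only Berk-Nash equilibrium is therefore $m=0$, supported by equal weights on $\pm1/3$. This belief is not inert. $\square$

**Example 2. A fair coin.** Now $y$ is a fair coin that is independent of the action, as in Berk (1966). The best fits are $\pm1/3$, and every $m\in[-3/10,3/10]$ is a Berk-Nash equilibrium. Only the two endpoints are resolved. Both are firm under $\Theta_C$, and neither is firm under $\Theta_F$. $\square$

## 3 Relationship to other solution concepts

Following EP, the game is *weakly identified given* $\sigma$ if each player's best fits agree on $Q^i_\theta(\cdot\mid s,x)$ whenever $\sigma^i(x\mid s)>0$.

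**Proposition 1.**

*(i) A resolved equilibrium $\sigma$ is a Berk-Nash equilibrium if players are myopic or the game is weakly identified given $\sigma$.*

*(ii) Suppose Assumption 3 holds. For totally mixed $\sigma$, a belief sustains $\sigma^i$ if and only if its support lies in $G^i(\sigma)$. Every resolved equilibrium is totally mixed, and $\sigma$ is resolved if and only if every $G^i(\sigma)$ is nonempty.*

*Proof.* See the Appendix. $\square$

Under Assumption 3, the analogue of FLS's uniform equilibrium requires $G^i(\sigma)=\Theta^i(\sigma)$ for all $i$. We then have, for all discount factors,
$$\text{uniform}\ \Rightarrow\ \text{firm}\ \Rightarrow\ \text{resolved}\ \Rightarrow\ \text{Berk-Nash}.$$
Example 2 shows that none of these implications can be reversed.

## 4 Equilibrium foundation

### 4.1 Learning foundation

The game is played at $t=0,1,\dots$, with independent draws across periods. Each player starts from a prior $\mu_0^i$ and holds the posterior $\mu^i_t$. **Priors always have full support.**

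A *policy* specifies each player's action at each date as a measurable function of $(\mu^i_t,s^i_t,\xi^i_t)$. It is *asymptotically optimal* if the action always comes within $\varepsilon_t$ of maximizing $W^i(\mu^i_t,s^i_t,\cdot)+\xi^i_t$, for some sequence $\varepsilon_t\to0$. It is *optimal* if $\varepsilon_t\equiv0$.

Let $\mathbf P$ be the true law of play and let $\mathcal F_t$ describe the history before $t$. The intended profile $\sigma_t$ gives the probability of each action conditional on $\mathcal F_t$ and the player's signal. Given $\mathcal F_t$, the observation $z^i_t$ has law $P^i_{\sigma_t}$. The cumulative deviation from $\sigma$ is
$$A_T(\sigma)=\sum_{t<T}\|\sigma_t-\sigma\|,\qquad T\le\infty .$$

**Definition 3.** A profile $\sigma$ is a **resting point** of a path if $\liminf_TA_T(\sigma)/T=0$. It is **stable** if $\mathbf P(\sigma_t\to\sigma)>0$. It is **attainable** if, for every $\varepsilon>0$, there are priors under which optimal play satisfies $\mathbf P(A_\infty(\sigma)\le\varepsilon)\ge1-\varepsilon$.

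Stability is EP's notion. Being a resting point with positive probability is weaker, and attainability is stronger than stability for some priors. Below, $C$ and $c$ denote positive constants that may depend on the game and on $\sigma$, but not on the priors or the date.

**Lemma 1.** *Each $\Lambda^i$ is continuous, and $\|\sigma^i_t-\Lambda^i(\mu^i_t)\|\to0$ under an asymptotically optimal policy. Under Assumption 2, $\|\Lambda^i(\mu)-\Lambda^i(\mu')\|\le C\|\mu-\mu'\|$.*

**Lemma 2.** *Fix priors and an asymptotically optimal policy. Almost surely, the following hold for all $i$ and $\sigma$.*

*(i) If $\sigma$ is a resting point, then some belief sustains $\sigma^i$.*

*(ii) If $\sigma_t\to\sigma$, then every limit point of $(\mu^i_t)$ sustains $\sigma^i$.*

*Proofs.* See the Appendix. $\square$

The idea behind Lemma 2 is that a recurring belief is followed, again and again, by every on-path word. If behavior settles, none of these words can change it. The next proof selects words that remove all disagreement about on-path observations.

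**Theorem 1.** *For any priors, discount factors and asymptotically optimal policy, almost surely every resting point is a resolved equilibrium. In particular, every stable profile is resolved.*

*Proof.* Fix a path on which Lemma 2 holds, a resting point $\sigma$ and a player. Let $\mu$ sustain $\sigma^i$. The set
$$E=\{(\ln Q_\theta(z))_{z\in Z(\sigma)}:\theta\in\operatorname{supp}\mu\}$$
is compact. Its support function is finite and convex, and hence differentiable at some $\rho$ with positive coordinates. By homogeneity we may take $\rho$ to be a probability vector.

Every maximizer of $\langle\rho,\cdot\rangle$ on $E$ is a subgradient at $\rho$, so the maximizer is unique. Thus all parameters that maximize $H(\rho,\cdot)$ on $\operatorname{supp}\mu$ agree on $Z(\sigma)$.

Take on-path words $w_n$ whose lengths diverge and whose empirical distributions tend to $\rho$. Let $\mu'$ be a limit point of $B(\mu,w_n)$. By Claim A in the Appendix, $\mu'$ is carried by those maximizers, so it is inert. Since $\Lambda(B(\mu,w_n))=\sigma^i$ for all $n$, continuity gives $\Lambda(\mu')=\sigma^i$. $\square$

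By Proposition 1(i), Theorem 1 contains EP's Theorem 2 and their extension to patient players in weakly identified games. It is strictly stronger. Example 1 has no resolved equilibrium, so play almost surely has no resting point, whatever the prior, the discount factor and the vanishing mistakes.

### 4.2 A converse result

**Lemma 3.** *Suppose Assumption 2 holds. If each $\sigma^i$ is sustained by a belief $\nu^i$ whose support contains $\operatorname{int}\Theta^i(\sigma)$, then $\sigma$ is attainable.*

*Proof.* See the Appendix. $\square$

The prior is $\nu^i$ plus a small measure on the parameters that are not best fits, thinned where they fit almost as well. We first feed the players i.i.d. equilibrium data and make their total deviation over the infinite horizon small. A coupling then shows that, with high probability, actual play never departs from these data. No local stability of the feedback between beliefs and actions is needed.

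**Theorem 2.** *Suppose Assumption 2 holds and every $\Theta^i(\sigma)$ has empty interior. The following are equivalent.*

*(a) $\sigma$ is a resolved equilibrium.*

*(b) $\sigma$ is attainable.*

*(c) For some priors, $\sigma$ is stable under optimal play.*

*(d) For some priors and some asymptotically optimal policy, $\sigma$ is a resting point with positive probability.*

*Proof.* Lemma 3, applied to the inert beliefs, gives (a)$\Rightarrow$(b). The implications (b)$\Rightarrow$(c)$\Rightarrow$(d) are immediate, and (d)$\Rightarrow$(a) is Theorem 1. $\square$

In these games, then, vanishing mistakes add no limits. To see how broad the class is, let $\Theta^i$ be the closure of a connected open set on which $Q^i_\theta(z)$ is positive and real analytic for each $z\in Z^i$. If $\Theta^i(\sigma)$ has an interior point, then $H^i(P^i_\sigma,\cdot)$ is constant on an open set and hence everywhere. So the interior is empty unless all parameters tie.

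### 4.3 Interior best fits and finite models

A full-support prior cannot avoid an open set of best fits, and sampling noise favors such a set infinitely often. Only a sufficiently large cumulative deviation can offset this effect. Let $\phi(t)=\sqrt{2t\ln\ln t}$.

**Lemma 4.** *Suppose Assumption 3 holds and the policy is asymptotically optimal. If, with positive probability, $\sigma_t\to\sigma$ and $A_t(\sigma)=o(\phi(t))$, then $\sigma$ is firm.*

**Lemma 5.** *Suppose Assumptions 2 and 3 hold, play is optimal, and for each $i$ every point of $\Theta^i(\sigma)$ is isolated in $\Theta^i$. Then $A_t(\sigma)=o(\phi(t))$ almost surely on $\{\sigma_t\to\sigma\}$.*

*Proofs.* See the Appendix. $\square$

Lemma 5 has to break a circle. Residual weight on best fits outside $G^i(\sigma)$ causes deviations, and deviations affect those weights, for all players at once. We introduce an observer whose prior inflates the offending weights by a factor $M$. Because she averages over tied models, she predicts better on average than any one of them. Yet her total likelihood cannot exceed that of the best one. This bounds the cumulative residual weight by $C(A_t+\phi(t))/M$, and $M$ is arbitrary.

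**Theorem 3.** *Suppose Assumptions 2 and 3 hold. In every game, the following are equivalent.*

*(a) $\sigma$ is a firm equilibrium.*

*(b) $\sigma$ is attainable.*

*(c) For some priors and some asymptotically optimal policy, with positive probability $\sigma_t\to\sigma$ and $A_t(\sigma)=o(\phi(t))$.*

*Suppose also that all best fits at $\sigma$ are isolated, as when every $\Theta^i$ is finite. Then $\sigma$ is stable under optimal play for some priors if and only if $G^i(\sigma)=\Theta^i(\sigma)$ for all $i$.*

*Proof.* If $\sigma$ is firm, choose $\nu^i$ whose support is the compact set $G^i(\sigma)$. It sustains $\sigma^i$ by Proposition 1(ii), so Lemma 3 gives (b). Clearly (b) implies (c), and (c) implies (a) by Lemma 4.

When all best fits are isolated, firmness means $G^i(\sigma)=\Theta^i(\sigma)$ for all $i$. It implies stability by (b). Conversely, stability under optimal play implies (c) by Lemma 5. $\square$

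**Example 2, continued.** The models $\Theta_C$ and $\Theta_F$ have the same best fits and the same interval of Berk-Nash equilibria. Under $\Theta_C$, the limits of optimal play are exactly the two endpoints. Under $\Theta_F$, there are none. $\square$

### 4.4 Arbitrary priors with an atom

The priors in Lemma 3 are tailored to $\sigma$. In an important class of games, one atom is all that is required.

**Theorem 4.** *Suppose Assumptions 2 and 3 hold. Suppose each player has a parameter $\theta^i_*\in G^i(\sigma)$ such that*
$$\sum_{z\in Z^i}P^i_\sigma(z)\,\frac{Q^i_\theta(z)}{Q^i_{\theta_*^i}(z)}\le1\qquad\text{for all }\theta\in\Theta^i.\tag{1}$$
*Then there is a constant $C$ such that, for all priors, optimal play satisfies*
$$\mathbf P(\sigma_t\to\sigma)\ \ge\ \prod_{i\in I}\mu^i_0(\{\theta^i_*\})^{C}.$$
*The hypothesis holds at a Berk-Nash equilibrium $\sigma$ whenever each set $\{Q^i_\theta:\theta\in\Theta^i\}$ is convex or contains $Q^i_\sigma$.*

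*Proof.* See the Appendix. $\square$

This applies to every Nash equilibrium of a correctly specified perturbed game that satisfies the assumptions. Benaïm and Hirsch (1999) show that stochastic fictitious play can fail to converge in three-player matching pennies. By Theorem 4, adding arbitrarily small atoms at the equilibrium to any priors gives convergence with positive probability. The proof uses the entropy bound for Bayesian prediction of Barron (1987), familiar in game theory from Gossner (2011). Inequality (1) for convex models appears in Li (1999).

## 5 Discussion

**Slow convergence.** The rate in Theorem 3(c) cannot be dropped in general.

**Example 3.** Two myopic players have the payoffs and perturbations of Section 2.3. Both observe $y=x^1\omega$, where $\omega\in\{-1,1\}$ has mean $5/6$. Their models are $\Theta^1=[-1,1]$ and $\Theta^2=\Theta_F$, and both priors are uniform.

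Let $S_t=\sum_{\tau<t}y_\tau$. Player 1's posterior mean is $S_t/(t+2)$, so
$$E[y_t\mid\mathcal F_t]=\frac34\cdot\frac{S_t}{t+2}.$$
This is an urn process of the type studied by Freedman (1965). Put $a_t=\prod_{\tau<t}\big(1+\frac{3}{4(\tau+2)}\big)$, which is of order $t^{3/4}$. Then $S_t/a_t$ is a martingale with increments bounded by $2/a_{t+1}$. It converges almost surely and in $L^2$ to a limit with mean zero and positive variance.

With positive probability the limit is positive. On that event $S_t/t\to0$, while player 2's odds $2^{S_t}$ in favor of $1/3$ diverge. Play therefore converges to $(m^1,m^2)=(0,3/10)$. At this profile $-1/3$ is an interior best fit for player 2 that lies outside $G^2$. The profile is thus stable but not firm. In particular, FLS's uniformity does not extend to all perturbed games. $\square$

**Nearby games.** Even where Theorem 2 does not apply, Theorem 1 cannot be sharpened by any condition that is preserved under limits of games. Suppose Assumptions 2 and 3 hold, let $\sigma$ be resolved, and pick $\theta\in G^i(\sigma)$ for each player.

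If $Q_\theta=Q_\sigma$, then all of her best fits lie in $G^i(\sigma)$. Otherwise, add to her model an isolated parameter $\theta'$ with $Q_{\theta'}=(1-\varepsilon)Q_\theta+\varepsilon Q_\sigma$, and shift her perturbation by $u_\theta(s,\cdot)-u_{\theta'}(s,\cdot)=O(\varepsilon)$. By concavity of the logarithm, $\theta'$ is the unique best fit, and $\sigma^i$ is optimal against it. So $\sigma$ is firm, and hence attainable, in arbitrarily close games.

**Vanishing perturbations.** The results also identify which equilibria of the unperturbed game have a learning foundation.

**Corollary 1.** *Let players be myopic and let every $\Theta^i(\sigma)$ have empty interior. The following are equivalent.*

*(a) $\sigma$ is a Berk-Nash equilibrium of the unperturbed game supported by inert beliefs.*

*(b) There are possibly signal-dependent perturbations tending to zero in probability, and profiles $\sigma_{(n)}\to\sigma$, such that $\sigma_{(n)}$ is stable under optimal play in the $n$th perturbed game for some priors.*

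*Proof.* Assume (a). At signal $s$, draw $x\sim\sigma^i(\cdot\mid s)$ and set $\xi^i=(e_x+\zeta)/n$. Here $e_x$ is the unit vector at $x$, and $\zeta$ is independent and uniform on $[0,1/2]^{X^i}$. Assumption 2 holds. At the inert belief, the drawn action is the unique optimum. So $\sigma$ is resolved in each perturbed game, and Theorem 2 gives (b).

Assume (b). Theorem 1 provides inert beliefs $\mu_n$ supporting $\sigma^i_{(n)}$. Let $\mu$ be a limit point. It is carried by $\Theta^i(\sigma)$, because $\Theta^i(\cdot)$ is upper hemicontinuous (EP, Lemma 1). Each $z\in Z^i(\sigma)$ is on path under $\sigma_{(n)}$ for large $n$. Hence $Q_\theta(z)$ has zero variance under $\mu_n$ for large $n$, and so under $\mu$. Finally, an action that is strictly suboptimal at $\mu$ is chosen with probability tending to zero. $\square$

## References

Barron, A. (1987). "Are Bayes Rules Consistent in Information?" In *Open Problems in Communication and Computation*. Springer.

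Benaïm, M., and M. Hirsch (1999). "Mixed Equilibria and Dynamical Systems Arising from Fictitious Play in Perturbed Games." *Games and Economic Behavior* 29.

Berk, R. (1966). "Limiting Behavior of Posterior Distributions When the Model Is Incorrect." *Annals of Mathematical Statistics* 37.

Dai, X., D. Chen, and Y. Qian (2026). "Dynamic Decision-Making under Model Misspecification: A Stochastic Stability Approach." arXiv:2602.17086.

Esponda, I., and D. Pouzo (2016). "Berk-Nash Equilibrium: A Framework for Modeling Agents with Misspecified Models." *Econometrica* 84. arXiv:1411.1152.

Esponda, I., and D. Pouzo (2021). "Equilibrium in Misspecified Markov Decision Processes." *Theoretical Economics* 16.

Esponda, I., and D. Pouzo (2025). "Berk-Nash Rationalizability." arXiv:2505.20708.

Esponda, I., D. Pouzo, and Y. Yamamoto (2021). "Asymptotic Behavior of Bayesian Learners with Misspecified Models." *Journal of Economic Theory* 195.

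Finkelstein, H. (1971). "The Law of the Iterated Logarithm for Empirical Distributions." *Annals of Mathematical Statistics* 42.

Freedman, D. (1965). "Bernard Friedman's Urn." *Annals of Mathematical Statistics* 36.

Frick, M., R. Iijima, and Y. Ishii (2023). "Belief Convergence under Misspecified Learning: A Martingale Approach." *Review of Economic Studies* 90.

Fudenberg, D., and D. Kreps (1993). "Learning Mixed Equilibria." *Games and Economic Behavior* 5.

Fudenberg, D., G. Lanzani, and P. Strack (2021). "Limit Points of Endogenous Misspecified Learning." *Econometrica* 89.

Gossner, O. (2011). "Simple Bounds on the Value of a Reputation." *Econometrica* 79.

Jin, D. J. (2026). "Singular Equilibrium and Selection of Narratives." arXiv:2610.11615.

Kaji, T., M. Kandori, and Y. Yamamoto (2026). "Persistent Misperception with Correctly Specified Models, Part I: General Smooth Policy." arXiv:2611.39026.

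Li, J. Q. (1999). *Estimation of Mixture Models.* Ph.D. thesis, Yale University.

Williams, D. (1991). *Probability with Martingales.* Cambridge University Press.

## Appendix

We use three standard facts, each of which holds almost surely.

**(F1)** A martingale that starts at zero and has increments bounded by $L$ is eventually at most $3L\phi(t)$ in absolute value. This follows from the maximal Azuma-Hoeffding inequality and the Borel-Cantelli lemma along $t=2^k$.

**(F2)** Let $E_t\in\mathcal F_{t+1}$ and $p_t=\Pr(E_t\mid\mathcal F_t)$. If $\sum_tp_t<\infty$, only finitely many $E_t$ occur. Otherwise $\sum_{t<T}1_{E_t}\big/\sum_{t<T}p_t\to1$ (Williams 1991, Theorem 12.15).

**(F3)** Let $\tilde N_t$ be the vector of counts in $t$ i.i.d. draws from a full-support distribution $P$ on a finite set. The limit points of $(\tilde N_t-tP)/\phi(t)$ form a nonrandom ellipsoid that is a neighborhood of $0$ in $\{v:\sum_zv(z)=0\}$. This is the multivariate law of the iterated logarithm (Finkelstein 1971).

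The first claim is a pathwise form of Berk's argument.

**Claim A.** *Let $\nu$ have support $\Theta'\subseteq\Theta$ and let $Z'\subseteq Z$. Suppose the parameters with $Q_\theta>0$ on $Z'$ are dense in $\Theta'$. Let $w_n$ be words over $Z'$ with lengths $t_n\to\infty$ and empirical distributions $\rho_n\to\rho$. If $F\subseteq\Theta'$ is closed and disjoint from $\arg\max_{\Theta'}H(\rho,\cdot)$, then $B(\nu,w_n)(F)$ tends to zero exponentially in $t_n$. Consequently, every limit point of $B(\nu,w_n)$ is carried by that set of maximizers.*

*Proof.* Choose real numbers $h_1,h_2$ with $\max_FH(\rho,\cdot)<h_1<h_2<\max_{\Theta'}H(\rho,\cdot)$. By density and continuity, some $\theta_0\in\Theta'$ with $Q_{\theta_0}>0$ on $Z'$ has $H(\rho,\theta_0)>h_2$. Hence $H(\rho_n,\cdot)>h_2$ on a fixed neighborhood $O$ of $\theta_0$ for all large $n$.

Choose $\eta\in(0,1)$ with $(1-\eta)\max_FH(\rho,\cdot)<h_1$. For large $n$, $\rho_n\ge(1-\eta)\rho$ coordinatewise. Since $\ln Q_\theta\le0$, this gives $H(\rho_n,\cdot)<h_1$ on $F$. Therefore $B(\nu,w_n)(F)\le e^{-(h_2-h_1)t_n}/\nu(O)$. $\square$

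We also record that, for every plan $a$ and every $(\mu,s,x)$,
$$\int U_\theta(a)\,d\mu\ \le\ \sum_yV(\mu_{s,x,y})\ \le\ \int V(\delta_\theta)\,d\mu.\tag{2}$$
Both inequalities follow from the definition of $V$ and the identity $\sum_y\mu_{s,x,y}=\mu$.

**Proof of Lemma 1.** Conditional on any past, a period's expected payoff is bounded by a constant. So $U_\theta(a)$ is uniformly bounded. Under any plan, the laws of the first $t$ periods under $\theta$ and $\theta'$ differ by at most $t\|Q_\theta-Q_{\theta'}\|$. Hence
$$|U_\theta(a)-U_{\theta'}(a)|\le C\sum_t\beta^t(t+1)\|Q_\theta-Q_{\theta'}\|.$$
The functions $\theta\mapsto U_\theta(a)$ are thus equicontinuous. By the Arzelà-Ascoli theorem, their integrals converge uniformly in $a$ along weakly convergent measures. It follows that $V$ and $W$ are continuous. By boundedness, they are also Lipschitz in total variation.

Define
$$\kappa(\varepsilon)=\max_s\sum_{x\ne x'}\sup_{r\in\mathbb R}\Pr\big(|\xi(x)-\xi(x')-r|\le\varepsilon\mid s\big).$$
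Absolute continuity gives $\kappa(\varepsilon)\to0$ as $\varepsilon\to0$, and Assumption 2 gives $\kappa(\varepsilon)\le C\varepsilon$. An $\varepsilon$-maximizer of $v+\xi$ differs from the maximizer with probability at most $\kappa(\varepsilon)$. In particular,
$$\max_x|v(x)-v'(x)|\le\varepsilon\quad\Longrightarrow\quad\Pr\big(\arg\max(v+\xi)\ne\arg\max(v'+\xi)\big)\le\kappa(2\varepsilon).\tag{3}$$
All three assertions follow. $\square$

**Proof of Proposition 1.** (i) The myopic case is immediate. Suppose the game is weakly identified, and let $\mu$ be the supporting belief. After an action with $\sigma^i(x\mid s)>0$, the continuation value equals $V(\mu)$. After any other action it is at least $V(\mu)$, by (2). The maximizer of $W+\xi$ is almost surely of the first kind, so it also maximizes the current perturbed payoff. This is EP's argument for patient players.

(ii) Since $W$ is bounded and $\xi$ has full support,
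$$\Lambda(\mu)(x\mid s)\ge c>0\qquad\text{for all }\mu,s,x.\tag{4}$$
So resolved equilibria are totally mixed. Fix a totally mixed $\sigma$. For $\theta_0\in\Theta$, define
$$\rho_{\theta_0}(s,x,y)=p(s)\,\sigma^i(x\mid s)\,Q_{\theta_0}(y\mid s,x).\tag{5}$$
By Assumption 3(ii), this is a probability distribution on $Z=Z(\sigma)$. By Gibbs' inequality, $H(\rho_{\theta_0},\cdot)$ is maximized exactly where $Q_\theta=Q_{\theta_0}$.

Suppose $\mu$ sustains $\sigma^i$ and $\theta_0\in\operatorname{supp}\mu$. Update $\mu$ on ever longer words with empirical distributions tending to $\rho_{\theta_0}$. By Claim A, any limit point $\mu'$ is carried by $\{\theta:Q_\theta=Q_{\theta_0}\}$. Thus $\Lambda(\delta_{\theta_0})=\Lambda(\mu')=\sigma^i$, and $\theta_0\in G(\sigma)$.

For the converse, we first show that vectors $v,v'$ with the same choice probabilities differ by a constant. If not, $X'=\arg\max(v'-v)$ is a proper subset of $X$. Whenever the choice under $v$ lies in $X'$, so does the choice under $v'$. On a nonempty open set of perturbations, only the latter does. So $X'$ is strictly more likely under $v'$, a contradiction.

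Hence the vectors $u_\theta(s,\cdot)$, for $\theta\in G(\sigma)$, differ only by constants, and one stationary plan is optimal under all of these parameters. If $\mu$ is carried by $G(\sigma)$, then (2) holds with equality for that plan. The continuation value is then independent of $x$, and $\Lambda(\mu)=\sigma^i$. Updates of $\mu$ are also carried by $G(\sigma)$, so $\mu$ sustains $\sigma^i$.

The last assertion follows because inert supporting beliefs sustain, and point masses on best fits are inert. $\square$

**Proof of Lemma 2.** Fix a player and a countable base of $\Delta(\Theta)$ that includes the whole space. For a basic set $O$ and a word $w$ of length $k$, let
$$e_t(O,w)=1\{\mu_t\in O,\ (z_t,\dots,z_{t+k-1})=w\}.$$
Then $E[e_t(O,wz)\mid\mathcal F_{t+k}]=e_t(O,w)P_{\sigma_{t+k}}(z)$. By (F1) and (F2), almost surely, for all $(O,w,z)$,
$$\frac1T\sum_{t<T}\big[e_t(O,wz)-e_t(O,w)P_{\sigma_{t+k}}(z)\big]\to0,\tag{6}$$
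$$\sum_te_t(O,w)P_{\sigma_{t+k}}(z)=\infty\quad\Longrightarrow\quad\sum_te_t(O,wz)=\infty.\tag{7}$$
The exceptional set does not depend on $\sigma$. Fix a path outside it. We use the following observation.

$(*)$ Let $\mu\in\Delta(\Theta(\sigma))$ and let $w$ be an on-path word of length $k$. Suppose that, along some $t_n\to\infty$, we have $\mu_{t_n}\to\mu$, the word $w$ is observed starting at $t_n$, and $\sigma_{t_n+k}\to\sigma$. Then $\Lambda(B(\mu,w))=\sigma^i$.

Indeed, $w$ has positive likelihood under $\mu$, so $B(\cdot,w)$ is continuous at $\mu$. Thus $\mu_{t_n+k}\to B(\mu,w)$, and Lemma 1 applies.

(i) Choose $T_n\to\infty$ with $A_{T_n}(\sigma)/T_n\to0$, and let $J_n$ be the set of dates in $[T_n/2,T_n)$. Apply (6) with the empty word and $O=\Delta(\Theta)$. It shows that the empirical distribution of $z_0,\dots,z_{t-1}$ tends to $P_\sigma$, uniformly over $t\in J_n$.

Let $\gamma_n$ be the empirical distribution of the beliefs $(\mu_t)_{t\in J_n}$. Pass to a subsequence with $\gamma_n\to\gamma$, and take $\mu\in\operatorname{supp}\gamma$. This belief is a limit of beliefs held in the windows $J_n$, so Claim A gives $\mu\in\Delta(\Theta(\sigma))$.

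For each fixed $k$, the average of $\|\sigma_{t+k}-\sigma\|$ over $J_n$ tends to zero. By (6) and induction on the length of $w$,
$$\frac1{|J_n|}\sum_{t\in J_n}e_t(O,w)-\gamma_n(O)P_\sigma(w)\to0,$$
where $P_\sigma(w)$ is the product probability.

If $\mu\in O$ and $w$ is on path, then $\liminf_n\gamma_n(O)P_\sigma(w)>0$. So $e_t(O,w)=1$ on a nonvanishing fraction of $J_n$. For each $\varepsilon>0$, the fraction on which $\|\sigma_{t+k}-\sigma\|>\varepsilon$ vanishes. Shrinking $O$ and $\varepsilon$ produces the dates required in $(*)$.

(ii) By (6), the empirical distribution of observations tends to $P_\sigma$. By Claim A, any limit point $\mu$ of the beliefs lies in $\Delta(\Theta(\sigma))$. Each basic set $O\ni\mu$ is visited infinitely often. By (7) and induction, $e_t(O,w)=1$ infinitely often for every on-path $w$. Now apply $(*)$. $\square$

Let $\mathbf R$ be the law of the outcomes $(\omega_t,s_t,x_t)_{t\ge0}$ when $\sigma$ is played independently in every period. The posteriors and the optimal profiles $\sigma_t=(\Lambda^i(\mu^i_t))_i$ are functions of past outcomes, so they are also defined under $\mathbf R$.

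**Proof of Lemma 3.** *Step 1: the priors.* Fix a player, and write $P=P_\sigma$ and $h^*=\max H(P,\cdot)$. For on-path $z$, let $g(z)=\exp\int\ln Q_\theta(z)\,d\nu$. Then $\sum_zP(z)\ln g(z)=h^*$. By Jensen's inequality, the likelihood of an on-path word under $\nu$ is at least $\prod_\tau g(z_\tau)$.

By continuity, we can write $\Theta\setminus\Theta(\sigma)$ as a countable union of nonempty open sets $O_k$ so small that $\bar Q_k(z)=\sup_{O_k}Q_\theta(z)$ satisfies $\sum_zP(z)\ln\bar Q_k(z)<h^*$. By Assumption 1, $\bar Q_k>0$ on $Z$. The function
$$\alpha\mapsto\sum_{z\in Z(\sigma)}P(z)\big(\bar Q_k(z)/g(z)\big)^\alpha$$
equals one at zero and has negative derivative there. It therefore takes a value $\psi_k<1$ at some $\alpha_k\in(0,1)$.

Let $\lambda$ be any full-support probability measure on $\Theta$. For summable weights $b_k>0$, take
$$\mu_0\ \propto\ \nu+\sum_kb_k\,\lambda|_{O_k}.$$
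Its support contains $\operatorname{int}\Theta(\sigma)$ and the closure of $\Theta\setminus\Theta(\sigma)$, so it is all of $\Theta$.

*Step 2: equilibrium data.* Work under $\mathbf R$, and let $r_t=\mu_t(\Theta\setminus\Theta(\sigma))$. Conditional on $\Theta(\sigma)$, the posterior is an on-path update of $\nu$, at which the optimal strategy is $\sigma^i$. Lemma 1 gives $\|\sigma^i_t-\sigma^i\|\le Cr_t$. Moreover,
$$r_t\le\min\Big\{1,\sum_kb_k\prod_{\tau<t}\frac{\bar Q_k(z_\tau)}{g(z_\tau)}\Big\}\le\sum_k\Big(b_k\prod_{\tau<t}\frac{\bar Q_k(z_\tau)}{g(z_\tau)}\Big)^{\alpha_k}.$$
Hence $E_{\mathbf R}\sum_tr_t\le\sum_kb_k^{\alpha_k}/(1-\psi_k)$. Given $\eta>0$, we can therefore choose the weights of all players so that $E_{\mathbf R}A_\infty(\sigma)\le\eta$.

*Step 3: actual data.* Construct outcome sequences with laws $\mathbf R$ and $\mathbf P$ together, using a maximal coupling in each period as long as they agree. If they agree before $t$, they differ at $t$ with conditional probability at most $\|\sigma_t-\sigma\|$. Here $\sigma_t$ can be computed from the $\mathbf R$-sequence. The probability that they ever differ is thus at most $E_{\mathbf R}A_\infty(\sigma)\le\eta$. By Markov's inequality,
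$$\mathbf P(A_\infty(\sigma)>\varepsilon)\le\eta+\eta/\varepsilon,$$
which is at most $\varepsilon$ for small $\eta$. $\square$

In the remaining proofs, for a fixed player, write $P=P_\sigma$, $G=G(\sigma)$, $A_t=A_t(\sigma)$ and $\ell_\theta=(\ln Q_\theta(z))_{z\in Z}$. Let $N_t$ count her observations before $t$, so that the log likelihood of $\theta$ is $\langle N_t,\ell_\theta\rangle$.

Suppose Assumption 3 holds and $\sigma$ is stable. Theorem 1 and Proposition 1(ii) show that $P>0$ on $Z$ and that $G$ is nonempty. With Lemma 2(ii), they also show that, almost surely on $\{\sigma_t\to\sigma\}$,
$$\mu_t(O)\to1\qquad\text{for every open }O\supseteq G.\tag{8}$$

**Proof of Lemma 4.** Suppose some player has $\theta_0\in\operatorname{int}\Theta(\sigma)\setminus G$. Let $d=\rho_{\theta_0}-P$, with $\rho_{\theta_0}$ as in (5). Its coordinates sum to zero. For $\theta\in G$, both $\theta$ and $\theta_0$ are best fits and $Q_\theta\ne Q_{\theta_0}$. Therefore
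$$\langle d,\ell_{\theta_0}-\ell_\theta\rangle=\langle\rho_{\theta_0},\ell_{\theta_0}-\ell_\theta\rangle>0.$$
Since $G$ is compact, there are $\eta>0$, an open set $O\supseteq G$ and an open set $O'$ with $\theta_0\in O'\subseteq\Theta(\sigma)$, such that $\ell$ is bounded on $O\cup O'$ and
$$\langle d,\ell_{\theta'}-\ell_\theta\rangle\ge\eta\qquad\text{for all }\theta'\in O',\ \theta\in O.$$

Enlarge the probability space with independent randomization. In each period, use a maximal coupling to draw $\tilde z_t$ with conditional law $P$, so that $\tilde z_t\ne z_t$ with conditional probability at most $\|\sigma_t-\sigma\|$. The $\tilde z_t$ are i.i.d. By (F2), their counts satisfy $\|N_t-\tilde N_t\|=O(1+A_t)$ almost surely.

By (F3), for some $\varepsilon>0$, almost every path in the event of the lemma has dates $t_n\to\infty$ with $(N_{t_n}-t_nP)/\phi(t_n)\to\varepsilon d$. Uniformly over $\theta'\in O'$ and $\theta\in O$,
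$$\langle N_{t_n},\ell_{\theta'}-\ell_\theta\rangle\ \ge\ t_n\langle P,\ell_{\theta'}-\ell_\theta\rangle+\phi(t_n)\big(\varepsilon\eta-o(1)\big)\ \to\ \infty,$$
because the first term on the right is nonnegative. Since $\mu_0(O')>0$, it follows that $\mu_{t_n}(O)\to0$. This contradicts (8). $\square$

**Proof of Lemma 5.** We may assume that $\sigma$ is stable. Fix a player. The set $\Theta(\sigma)$ is finite and open. Let $D=\Theta(\sigma)\setminus G$. The main step is to show that, almost surely on $\{\sigma_t\to\sigma\}$,
$$\sum_{\tau<t}\mu_\tau(D)=o\big(A_t+\phi(t)\big).\tag{9}$$
This is trivial if $D$ is empty, so suppose it is not.

For an integer $M\ge1$, let $\nu_t$ be the probability measure on $\Theta(\sigma)$ proportional to $\mu_t$ on $G$ and to $M\mu_t$ on $D$. Then $\nu_{t+1}=B(\nu_t,z_t)$. Put $q_t(z)=\int Q_\theta(z)\,d\nu_t$ and $h^*=\max H(P,\cdot)$. Let $L$ bound $|\ln Q_\theta(z)|$ on $\Theta(\sigma)\times Z$. The constants below do not depend on $M$.

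For $r,q\in(0,1]$, we have $\ln r\le\ln q+(r-q)/q-(r-q)^2/2$. Since every parameter in the support of $\nu_t$ attains $h^*$,
$$\Gamma_t:=\sum_zP(z)\ln q_t(z)-h^*\ \ge\ \frac12\sum_zP(z)\operatorname{Var}_{\nu_t}\!\big(Q_\theta(z)\big)\ \ge\ c\,\nu_t(G)\,\nu_t(D).\tag{10}$$
The last inequality holds because $Q_\theta\ne Q_{\theta'}$ on $Z$ for each of the finitely many pairs in $G\times D$.

The product of the predictive probabilities is an average of likelihoods. Hence
$$\sum_{\tau<t}\ln q_\tau(z_\tau)\le\max_{\theta\in\Theta(\sigma)}\langle N_t,\ell_\theta\rangle\le th^*+L\|N_t-tP\|.$$
On the other hand, the conditional mean of $\ln q_\tau(z_\tau)\in[-L,0]$ is at least $h^*+\Gamma_\tau-L\|\sigma_\tau-\sigma\|$. By (F1), for all large $t$,
$$\sum_{\tau<t}\ln q_\tau(z_\tau)\ge th^*+\sum_{\tau<t}\Gamma_\tau-LA_t-3L\phi(t).$$
Also by (F1), eventually $\|N_t-tP\|\le A_t+3|Z|\phi(t)$. Combining these three bounds, almost surely, for each $M$ and all sufficiently large $t$,
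$$\sum_{\tau<t}\Gamma_\tau\le C\big(A_t+\phi(t)\big).\tag{11}$$

Now restrict attention to $\{\sigma_t\to\sigma\}$. Since $G$ is open, (8) gives $\mu_t(G)\to1$. For each fixed $M$, therefore, eventually
$$\nu_t(G)\,\nu_t(D)=\frac{M\mu_t(G)\mu_t(D)}{\big(\mu_t(G)+M\mu_t(D)\big)^2}\ \ge\ \frac M2\,\mu_t(D).$$
With (10) and (11), this yields
$$\limsup_{t\to\infty}\frac{\sum_{\tau<t}\mu_\tau(D)}{A_t+\phi(t)}\le\frac{2C}{cM}.$$
Letting $M\to\infty$ proves (9).

By Proposition 1(ii), $\Lambda(\mu_t(\cdot\mid G))=\sigma^i$. Lemma 1 then gives
$$\|\sigma^i_t-\sigma^i\|\le C\mu_t(D)+C\mu_t\big(\Theta\setminus\Theta(\sigma)\big).$$
The last term is summable by Claim A, because $\Theta\setminus\Theta(\sigma)$ is closed and $N_t/t\to P$. Summing over dates and players and using (9), we obtain $A_t=o(A_t+\phi(t))$. Hence $A_t=o(\phi(t))$. $\square$

**Proof of Theorem 4.** We may assume that $b^i=\mu^i_0(\{\theta^i_*\})>0$ for all $i$. By (4), $\sigma$ is totally mixed. Fix a player, and write $Q_*=Q_{\theta_*}$ and $q_t=\int Q_\theta\,d\mu_t$. Expectations are taken under $\mathbf R$.

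*Step 1: predictions.* On every path, $\prod_{\tau<t}q_\tau(z_\tau)\ge b\prod_{\tau<t}Q_*(z_\tau)$. Taking logarithms and expectations gives
$$\sum_{\tau<t}E\sum_zP(z)\ln\frac{Q_*(z)}{q_\tau(z)}\le\ln\frac1b.$$
On the bounded range of $r=q_\tau(z)/Q_*(z)$, we have $-\ln r\ge1-r+c(r-1)^2$. By (1), the $P$-average of $1-r$ is nonnegative. Therefore
$$\sum_tE\|q_t-Q_*\|^2\le C\ln(1/b).\tag{12}$$

*Step 2: dispersion.* Let $v_t=\sum_z\int(Q_\theta(z)-Q_*(z))^2\,d\mu_t$. Let $q_t^z$ be the value that $q_{t+1}$ takes when $z_t=z$. Since $q_t(z)q^z_t(z)=\int Q_\theta(z)^2\,d\mu_t$,
$$\int\big(Q_\theta(z)-Q_*(z)\big)^2d\mu_t=q_t(z)\big(q^z_t(z)-Q_*(z)\big)-Q_*(z)\big(q_t(z)-Q_*(z)\big).$$
Moreover, $P(z)\,E\|q^z_t-Q_*\|^2\le E\|q_{t+1}-Q_*\|^2$. So (12) implies $\sum_tEv_t^2\le C\ln(1/b)$.

*Step 3: behavior.* Let $a_*$ be the stationary plan that is optimal under $\theta_*$, and let $\varepsilon=\max_{s,x}|u_\theta(s,x)-u_{\theta_*}(s,x)|$. Under $\theta$, this plan errs in a given period with probability at most $C\varepsilon$, by (3). An error costs at most $2\varepsilon$. Thus
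$$V(\delta_\theta)-U_\theta(a_*)\le C\|Q_\theta-Q_*\|^2.$$
By (2), up to a term independent of $x$, $W(\mu_t,s,x)$ is within $C(\|q_t-Q_*\|+v_t)$ of $u_{\theta_*}(s,x)$. By (3), $\|\sigma^i_t-\sigma^i\|\le C(\|q_t-Q_*\|+v_t)$. Steps 1 and 2 now give
$$E\sum_t\|\sigma_t-\sigma\|^2\le C\sum_i\ln(1/b^i).\tag{13}$$
In particular, $\mathbf R(\sigma_t\to\sigma)=1$.

*Step 4: change of measure.* By the chain rule for relative entropy,
$$\mathrm{KL}(\mathbf R\,\|\,\mathbf P)=\sum_tE\sum_{i,s^i}p(s^i)\,\mathrm{KL}\big(\sigma^i(\cdot\mid s^i)\,\big\|\,\sigma^i_t(\cdot\mid s^i)\big).$$
Relative entropy is at most the chi-square divergence. So (4) and (13) bound this expression by $C\sum_i\ln(1/b^i)$. For an event $F$ with $\mathbf R(F)=1$, the data-processing inequality gives $-\ln\mathbf P(F)\le\mathrm{KL}(\mathbf R\,\|\,\mathbf P)$. Taking $F=\{\sigma_t\to\sigma\}$ proves the bound.

*Step 5: convex and correct models.* Let $\sigma$ be a Berk-Nash equilibrium. It is totally mixed by (4). If the model contains $Q_\sigma$, every best fit equals $Q_\sigma$, and (1) holds with equality. If the model is convex, strict concavity of the logarithm implies that all best fits share one distribution $Q_*$. Inequality (1) is then the first-order condition for moving from $Q_*$ toward $Q_\theta$. In both cases all best fits have the same expected payoffs, so they all belong to $G(\sigma)$. $\square$
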